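# Variable-Length Coding with Unbounded Symbol Costs: Sharp Limits of the First- and Second-Order Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yagi and Nomura determined the first- and second-order optimum rates of prefix coding with a regular cost function and error probability $\varepsilon\in(0,1)$. They also showed that optimal dominant sets do not depend on the cost. Their symbol costs are bounded away from zero and infinity. We keep their finite code alphabet and normalization of the cost, but assume only that the $k$th code symbol costs at least $-\ln(1-\rho_k)$, where $\rho_k$ is nonincreasing. For each of the three results, we give a necessary and sufficient condition on $(\rho_k)$ for it to hold for all such costs. In the critical case $\rho_k\sim\theta/k$, the first-order formula survives and the second-order formula fails. At first-order rate $R$, the second-order rate then increases by at most
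$$2\sqrt{(1-\varepsilon)R\,\big[(1+\theta)\ln(1+1/\theta)-1\big]},$$
and we construct a cost that attains this value for equiprobable memoryless sources. The sharpness statements concern rates defined by the limit superior.

## I. Introduction

Variable-length coding with decoding errors was studied by Han [1] for vanishing error probability and by Koga and Yamamoto [2] for a fixed error probability $\varepsilon$. For memoryless sources and equal symbol costs, Kostina et al. [3] found the second-order term, and Sakai et al. [4] found the third-order term for codes without the prefix condition.

Coding theorems with unequal symbol costs were given by Krause [5] and, for general sources, by Han and Uchida [6]. Yagi and Nomura [7] combined costs with errors. For a regular cost, which may have arbitrary memory, they showed that the minimum average cost equals a truncated entropy $H_{[\varepsilon]}(X^n)$, up to a change of unit and a bounded term. Their first- and second-order formulas follow from this estimate. The bounded term involves the largest symbol cost $c_{\max}$, so the estimate gives no upper bound when $c_{\max}=\infty$.

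The closest work we know on removing this restriction is by Golin and Li [8]. Their redundancy bounds do not involve $c_{\max}$, but they concern additive costs, which depend neither on position nor on context. Böcherer et al. [9] obtain the capacity of a given general noiseless channel from its generating function. Watanabe and Han [10] treat the related problem of random number generation from a general coin process. They show that a coin whose rare outcome has probability of order $1/k$ at time $k$ can be used, while one of order $1/k^2$ cannot.

We determine how far the bounds on symbol costs in [7] can be relaxed. The cost of the $k$th symbol is bounded below by roughly $\rho_k$, and no upper bound is imposed. For arbitrary nonincreasing $(\rho_k)$, we give necessary and sufficient conditions for the first-order formula (Theorem 4), the invariance of dominant sets (Theorem 5), the second-order formula (Theorem 6), and a bounded remainder (Theorem 8) to hold throughout this class.

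We also find the size of the failure. For an equiprobable memoryless source of entropy $H$, the leading term of the excess over $H_{[\varepsilon]}(X^n)$, for the worst cost and in the sense of the limit superior, is as follows.

| Behavior of $\rho_k$ | Worst excess cost |
|---|---|
| bounded away from $0$ | $O(1)$ |
| $k^{-\gamma+o(1)}$, $0<\gamma<1$ | $(1-\varepsilon)\frac{\gamma}{1-\gamma}\ln n$ |
| $\sim\theta/k$ | $2(1-\varepsilon)\sqrt{nH\,[(1+\theta)\ln(1+1/\theta)-1]}$ |
| $k^{-\gamma+o(1)}$, $\gamma>1$ | $(1-\varepsilon)(\gamma-1)nH$ |

The examples that prove sharpness have symbol costs at most $\ln(1/\rho_k)+O(1)$. Thus $\ln k$ is the critical growth rate for the cost of the $k$th symbol.

## II. Variable-Length Coding with Unbounded Cost

Logarithms are natural. Let $\mathcal Y=\{1,\dots,K\}$, $K\ge2$, be the code alphabet, and let $|w|$ be the length of $w\in\mathcal Y^*$. Two words are *comparable* if one is a prefix of the other. A *cost* has the form $c(y_1^k)=\sum_{j\le k}c(y_j|y_1^{j-1})$, with symbol costs in $(0,\infty)$ satisfying
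$$\sum_{y\in\mathcal Y}e^{-c(y|w)}=1\qquad(w\in\mathcal Y^*).\tag{1}$$
This is the normalization of [7], in the unit for which the cost capacity $\alpha_c$ satisfies $\alpha_c\ln K=1$. We write $q=e^{-c}$ and regard $q(y|w)$ as a conditional probability. The $q$-probabilities of a prefix-free set sum to at most one.

**Definition 1.** A *floor* is a nonincreasing sequence $\rho=(\rho_k)_{k\ge1}$ in $(0,1/2]$. Put $b_k=\ln(1/\rho_k)$ and $a_k=b_k+\ln(K-1)$. The class $\mathcal C(\rho)$ consists of the costs with
$$c(y|w)\ge-\ln(1-\rho_k)\qquad(k\ge1,\ |w|=k-1,\ y\in\mathcal Y).\tag{2}$$
The class $\mathcal C^\circ(\rho)$ consists of the costs with
$$c(y|w)\le a_k\qquad(k\ge1,\ |w|=k-1,\ y\in\mathcal Y).\tag{3}$$

By (1), $\mathcal C^\circ(\rho)\subseteq\mathcal C(\rho)$. Our achievability results hold on the larger class, and our examples lie in the smaller one. Both classes contain the uniform cost $|w|\ln K$.

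**Remark 1.** The regular costs of [7] are those that lie in $\mathcal C^\circ(\rho)$ for some constant floor. For $K=2$, their measures $q$ are Santha–Vazirani sources [11]. Decaying floors arise from adaptive probability models. For example, the binary add-$\theta$ estimator, which includes the Laplace and Krichevsky–Trofimov rules, satisfies (3) with $\rho_k=\theta/(k-1+2\theta)$.

Let $X$ take countably many values, and discard those of probability zero. A *code* is an encoder $\varphi$ with prefix-free image, together with a decoder $\psi$. Its *dominant set* is $D=\{x:\psi(\varphi(x))=x\}$. For $\varepsilon\in(0,1)$, let $C_c(\varepsilon|X)$ be the infimum of $\mathbb E\,c(\varphi(X))$ over codes with $P_X(D)\ge1-\varepsilon$.

Put $\imath(x)=-\ln P_X(x)$, and write $\mathbb E[\,\cdot\,;D]$ for the expectation restricted to $\{X\in D\}$. The truncated entropy used in [7] is
$$H_{[\varepsilon]}(X)=\inf\{\mathbb E[\imath;D]:P_X(D)\ge1-\varepsilon\}.\tag{4}$$

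Let $\xi(p)$ be the $p$-quantile of $\imath(X)$. Let $A_\varepsilon$ be the finite set obtained by collecting points in order of decreasing probability until their mass reaches $1-\varepsilon$. For nondecreasing $f\ge0$ and $P_X(D)\ge1-\varepsilon$, we have
$$\mathbb E[f(\imath);D]\ge\int_0^{1-\varepsilon}f(\xi(p))\,dp,\tag{5}$$
$$\mathbb E[f(\imath);A_\varepsilon]\le\int_0^{1-\varepsilon}f(\xi(p))\,dp+\sup_{v\ge0}e^{-v}f(v).\tag{6}$$
The last term accounts for the last point collected. In particular,
$$0\le H_{[\varepsilon]}(X)-\int_0^{1-\varepsilon}\xi(p)\,dp\le1 .$$

Let $N_c(t)$ be the supremum of the sizes of prefix-free sets of words of cost at most $t$. To a floor we attach independent Bernoulli variables $Z_j$ with $\Pr\{Z_j=1\}=\rho_j$, and define
$$T_k=\sum_{j\le k}b_jZ_j,\qquad W_k=\mathbb E T_k=\sum_{j\le k}\rho_j\ln\frac1{\rho_j},\tag{7}$$
$$d(t)=\inf_{k\ge1}\big(b_k-\ln\Pr\{T_k\ge t\}\big).\tag{8}$$

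## III. Finite-Length Analysis

### A. Converse Bound

Kraft's inequality gives $N_c(t)\le e^t$. We first show that a shortage of words at a single threshold raises the average cost. We then construct costs with such shortages.

**Theorem 1 (Converse).** Every code with dominant set $D$ satisfies
$$\mathbb E\,c(\varphi(X))\ge\mathbb E[\imath;D]-1.\tag{9}$$
Suppose that $N_c(t)\le e^{t-g}$ with $t\ge0$ and $g\ge1$, and put $u=t-g+\ln g$. Then
$$C_c(\varepsilon|X)\ge H_{[\varepsilon]}(X)-3+\int_0^{1-\varepsilon}(t-\xi(p))\,\mathbf 1\{u\le\xi(p)\le t\}\,dp.\tag{10}$$

(*Proof*) Abbreviate $c(\varphi(x))$ to $c$. Since $\varphi$ is injective on $D$,
$$\mathbb E[(\imath-c)^+;D]\le\mathbb E[e^{\imath-c};D]=\sum_{x\in D}q(\varphi(x))\le1.$$
This gives (9), a form of the converse in [7].

Let $f(v)=t$ for $v\in[u,t]$ and $f(v)=v$ otherwise. This function is nondecreasing, and pointwise
$$c\ge f(\imath)-(\imath-c)^+-(t-u)\,\mathbf 1\{\imath\ge u,\ c\le t\}.$$
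At most $N_c(t)$ points of $D$ satisfy the condition in the indicator, and each has probability at most $e^{-u}$. The expectation of the last term on $D$ is therefore at most $gN_c(t)e^{-u}\le1$. Applying (5) gives (10). $\square$

For $\delta\in(0,1/2]$, a *$\delta$-split* gives conditional probability $1-\delta$ to the symbol $1$ and $\delta/(K-1)$ to each other symbol. It satisfies (3) at position $k$ whenever $\delta\ge\rho_k$.

**Theorem 2 (Construction).** Suppose that $\rho_k\to0$. Fix the symbol costs at the first $m\ge0$ positions subject to (1) and (3), and let $c_0$ be the largest cost of a word of length $m$. For every $t>c_0+2a_{m+1}$, finitely many further positions can be specified, subject to (1) and (3), so that every completion $c$ satisfies
$$N_c(t)\le2Ke^t\,\mathbb E\rho_\tau,\tag{11}$$
$$N_c\big(t+\ln(4K^2)\big)\ge e^t.\tag{12}$$
Here $\tau$ is a positive integer-valued random variable such that, for all $k\ge1$ and $\lambda\in(0,1]$,
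$$\ln\Pr\{\tau\le k\}\le-\lambda(t-c_0-2a_{k+1})+\sum_{j\le k}\rho_j\big(e^{\lambda a_j}-1+\lambda\big).\tag{13}$$

(*Proof*) Call $e^tq(w)$ the *weight* of $w$. A word has cost at most $t$ exactly when its weight is at least one. The construction has three stages.

*Stage 1.* Use the $\rho_j$-split at positions $j>m$. Stop each branch at its first word $w$ of length at least $m$ with $c(w)\ge t-2a_{|w|+1}$. No word of length $m$ is stopped. Since $a_j\to\infty$, the stopped words form a finite complete prefix-free set. Let $\tau$ be the length of a stopped word drawn according to $q$.

To prove (13), we may assume $k>m$. Imagine continuing the $\rho_j$-splits on every branch up to position $k$. If $\tau\le k$, the cost at length $k$ is at least $t-2a_{k+1}$. The symbol costs at positions $j>m$ are independent, with moment generating functions
$$(1-\rho_j)^{1-\lambda}+\rho_je^{\lambda a_j}\le1+\rho_j(e^{\lambda a_j}-1+\lambda).$$
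The Chernoff bound gives (13).

*Stage 2.* Let $w$ be a stopped word and put $\delta=\rho_{|w|}$. Its parent has cost less than $t-2a_{|w|}$, so $w$ has weight greater than $e^{a_{|w|}}\ge1/\delta$. Below $w$, give all symbols probability $1/K$ until the weight first becomes at most $1/(2\delta)$. Call the resulting words *stems*.

Each of these stems has weight greater than $1/(2K\delta)$, so at most $2K\delta e^tq(w)$ of them lie below $w$. The total number of stems is thus at most $2Ke^t\,\mathbb E\rho_\tau$.

*Stage 3.* Below each stem use $\delta$-splits, with the same $\delta$ as in Stage 2. This is allowed because $\rho$ is nonincreasing. Continue to a common depth at which all weights are less than one and each stem has been followed by at least $1/\delta$ splits.

An extension of a stem by a string containing a symbol other than $1$ has weight at most $1/2$. Hence the words of weight at least one that are comparable with a given stem form a chain, and a prefix-free set contains at most one of them. Every word is comparable with some stem, so (11) follows.

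For a stem $w'$, consider the words $w'1^i2$ with integers $0\le i\le1/(2\delta)$. Each has weight at least
$$\frac1{2K\delta}\cdot\frac12\cdot\frac{\delta}{K-1}\ge\frac1{4K^2},$$
and their number exceeds the weight of $w'$. Taken over all stems, these words are prefix-free. The weights of the stems sum to $e^t$, which proves (12). $\square$

**Remark 2.** Theorem 2 fixes only finitely many positions, so it can be applied repeatedly with thresholds $t\to\infty$. In each round, $m$ and $c_0$ are fixed before $t$ is chosen. The outcome is a single cost in $\mathcal C^\circ(\rho)$ that satisfies (11) and (12) at every chosen threshold. We call this *iterating* Theorem 2.

### B. Achievability Bound

The Shannon–Fano–Elias construction used in [6], [7] may overshoot by the cost of its last symbol, which is now unbounded. We replace it by a counting argument.

**Lemma 1.** Let $c\in\mathcal C(\rho)$, $t\ge0$ and $k\ge1$. Let $B$ be a finite prefix-free set such that every word of length at most $k$ and cost at most $t$ is comparable with a word of $B$. Then
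$$\Pr\{T_k\ge t\}\le\sum_{w\in B,\ |w|<k}q(w)+\frac{3K|B|e^{-t}}{2\rho_k}.\tag{14}$$
Consequently,
$$N_c(t)\ge\frac{e^{t-d(t)}}{2K}.\tag{15}$$

(*Proof*) We first compare $q$ with a product measure:
$$\sum_{\boldsymbol y\in\mathcal Y^k}\min\{q(\boldsymbol y),e^{-t}\}\ge\Pr\{T_k\ge t\}.\tag{16}$$
For constant floors and $K=2$, this reflects the known description of Santha–Vazirani sources as mixtures of permuted Bernoulli measures [12].

Put $f_k(x)=\min\{x,e^{-t}\}$ and $f_{j-1}(x)=f_j((1-\rho_j)x)+f_j(\rho_jx)$. These functions are concave and vanish at zero. By (2), each conditional distribution at position $j$ is majorized by $(1-\rho_j,\rho_j,0,\dots,0)$. Therefore
$$\sum_{|w|=j}f_j(q(w))\ge\sum_{|w|=j-1}f_{j-1}(q(w)).$$
The left side of (16) is thus at least $f_0(1)=\sum_z\min\{\pi(z),e^{-t}\}$, where $\pi$ is the law of $(Z_1,\dots,Z_k)$. Since $\pi(z)\le e^{-T_k(z)}$, (16) follows.

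Next we bound the left side of (16) from above. Words $\boldsymbol y$ that have a proper prefix in $B$ contribute at most the sum in (14). Words $\boldsymbol y$ that are prefixes of words of $B$, including words of $B$ themselves, contribute at most $|B|e^{-t}$.

For the remaining words, call $w$ *internal* if $|w|<k$ and $w$ is a proper prefix of a word of $B$. Call a child of an internal word *lost* if it is incomparable with every word of $B$. A lost child has probability less than $e^{-t}$ by hypothesis, and each remaining $\boldsymbol y$ has a lost child as a prefix. There are two kinds of internal words.

- Fewer than $|B|$ internal words have two or more children that are not lost. Their lost children have total probability at most $(K-2)|B|e^{-t}$.
- Every other internal word $w$ has $K-1$ lost children, so (2) gives $\rho_kq(w)\le(K-1)e^{-t}$. The prefix-minimal words of this kind are pairwise incomparable prefixes of words of $B$, so there are at most $|B|$ of them. The total probability below them is at most $(K-1)|B|e^{-t}/\rho_k$.

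Since $(K-1)(1+1/\rho_k)\le3K/(2\rho_k)$, these bounds add up to (14).

For (15), let $B$ consist of the prefix-maximal words among those of length at most $k$ and cost at most $t$. If $w\in B$ and $|w|<k$, all children of $w$ cost more than $t$, so $q(w)<Ke^{-t}\le Ke^{-t}/(2\rho_k)$. Then (14) gives $|B|\ge e^t\rho_k\Pr\{T_k\ge t\}/(2K)$. Optimize over $k$. $\square$

**Theorem 3 (Achievability).** Let $c\in\mathcal C(\rho)$, and let $D$ be a nonempty set of source points.

(a) Put $m_j=2\lfloor\log_2(j+1)\rfloor+1$, and suppose that numbers $t_j$, $j\ge1$, satisfy
$$t_j-d(t_j)\ge j+m_jb_{m_j}+\ln(2K).$$
Then there is a code with dominant set $D$ in which each $x\in D$ with $j-1\le\imath(x)<j$ costs at most $t_j+m_j\ln K$, and each $x\notin D$ costs at most $a_1$.

(b) Suppose that $D$ is finite and that, for each $v\ge0$, some $k$ satisfies
$$\Pr\{T_k\ge v+b_k+\ln(8K)\}\ge1/2 .$$
Let $k(v)$ be the least such $k$, and put $\beta(v)=b_{k(v)}$. Then there is a code with dominant set $D$ in which each $x\in D$ costs at most $\imath(x)+\beta(\imath(x))+\ln(8K)$, and each $x\notin D$ costs at most $\beta(0)+\ln(8K)$.

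(*Proof*) In both parts, all points outside $D$ are sent to one flag word, which is decoded as a point of $D$.

(a) For $j\ge0$, take the Elias gamma codeword [13] of $j+1$, which has length $m_j$. Write it in $\mathcal Y^*$ using the two cheapest symbols at each node, and call the result header $j$. By (2), these two symbols cost at most $a_k$ at position $k$. The headers are therefore prefix-free, and header $j$ costs at most $m_j(b_{m_j}+\ln K)$. Header $0$ is the flag and costs at most $a_1$.

Fix $j\ge1$ and put $m=m_j$. The conditional cost below header $j$ has floor $(\rho_{m+1},\rho_{m+2},\dots)$. Let $d'$ be the function (8) for this floor. Since $T_k-T_m\ge T_k-mb_m$ and $t_j>mb_m$, we have $d'(t_j-mb_m)\le d(t_j)$. By (15), the header has at least $e^j$ pairwise incomparable extensions of additional cost at most $t_j-mb_m$. Fewer than $e^j$ points have $\imath(x)<j$, so these extensions suffice.

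(b) List the value $0$, for the flag, and the values $\imath(x)$, $x\in D$, as $v_1\le v_2\le\cdots$. Then $\sum_ie^{-v_i}\le2$. Put
$$k_i=k(v_i),\qquad t_i=v_i+b_{k_i}+\ln(8K),\qquad k^*=\max_ik_i .$$
Successively choose $w_i$ to be a longest word that has length at most $k^*$, has cost at most $t_i$, and is incomparable with all earlier choices. If $|w_i|<k^*$, maximality gives $q(w_i)<Ke^{-t_i}\le e^{-v_i}/16$.

Suppose that no such word exists at step $i$. Then (14) applies with $B=\{w_1,\dots,w_{i-1}\}$, $k=k_i$ and $t=t_i$, and gives
$$\frac12\le\frac1{16}\sum_{j<i}e^{-v_j}+\frac3{16}(i-1)e^{-v_i}\le\frac14\sum_{j<i}e^{-v_j}<\frac12 .$$
This is a contradiction, so every step succeeds. $\square$

## IV. Asymptotic Analysis

### A. Definitions

Let $\boldsymbol X=\{X^n\}$ be a general source on a countable alphabet, and let $\xi_n$ be the quantile function of $\imath(X^n)$.

**Definition 2.** For $\varepsilon\in(0,1)$, put
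$$\mathcal R_c(\varepsilon|\boldsymbol X)=\limsup_{n\to\infty}\frac{C_c(\varepsilon|X^n)}n,\qquad H_{[\varepsilon]}(\boldsymbol X)=\limsup_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)}n .$$

The first quantity is the infimum type-I achievable rate of [7], where the two are shown to be equal for regular costs.

**Definition 3.** Put $U_k(s)=\sum_{j\le k}\rho_j^s$. The *index* of the floor is
$$s_\rho=\sup\{s\in(0,1):b_{k+1}=o(U_k(s))\text{ as }k\to\infty\},\tag{17}$$
with $s_\rho=0$ if the set is empty.

If $\rho_k=k^{-\gamma+o(1)}$ with $\gamma>0$, then $s_\rho=\min\{1,1/\gamma\}$.

### B. First-Order Coding Theorem

Let $c_\rho\in\mathcal C^\circ(\rho)$ be the cost that uses the $\rho_k$-split at every position $k$.

**Theorem 4 (First-Order Rate).** Let $\varepsilon\in(0,1)$. If $s_\rho>0$, every $c\in\mathcal C(\rho)$ and every source satisfy
$$H_{[\varepsilon]}(\boldsymbol X)\le\mathcal R_c(\varepsilon|\boldsymbol X)\le H_{[\varepsilon]}(\boldsymbol X)/s_\rho.\tag{18}$$
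For any floor, if $\imath(X^n)/n\to H\in(0,\infty)$ in probability, then $H_{[\varepsilon]}(\boldsymbol X)=(1-\varepsilon)H$ and
$$\mathcal R_{c_\rho}(\varepsilon|\boldsymbol X)=(1-\varepsilon)H/s_\rho,\tag{19}$$
where the right side is $\infty$ if $s_\rho=0$. Hence the first-order formula holds for all sources and all $c\in\mathcal C(\rho)$ if and only if $s_\rho=1$.

**Remark 3.** The floor $\rho_k=1/((k+2)\ln^2(k+2))$ has index one and is summable. The measure of $c_\rho$ is then purely atomic, and the infinite word $11\cdots$ has finite cost. The first-order formula holds even in this case.

*Proof of Converse Part:* The lower bound in (18) follows from (9). Under the hypothesis of (19), $\xi_n(p)/n\to H$ for every $p\in(0,1)$, so $H_{[\varepsilon]}(X^n)/n\to(1-\varepsilon)H$. It remains to prove the lower bound in (19) when $s_\rho<1$. In that case $\rho_k\to0$.

Fix $s_\rho<s'<s<1$. Along a subsequence, $U_k(s')=O(b_{k+1})$. For every $J$ we have $U_k(s)\le J+\rho_J^{\,s-s'}U_k(s')$. Since $b_{k+1}\to\infty$ and $\rho_J\to0$, it follows that
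$$U_k(s)=o(b_{k+1})\quad\text{along this subsequence.}\tag{20}$$

Take $t=b_{k+1}/2$ for these $k$. A word of cost at most $t$ has only the symbol $1$ after position $k$. Truncation to length $k$ therefore preserves both the size and the prefix-free property of a prefix-free set of such words.

Consider the measure whose conditional probabilities are proportional to $q(y|w)^s$. Its normalizing factor at position $j$ lies in $[1,1+K\rho_j^s]$. It thus gives each truncated word probability at least $e^{-st-KU_k(s)}$, and so
$$N_{c_\rho}(t)\le e^{st+KU_k(s)}=e^{(s+o(1))t}.$$

Theorem 1 now applies with $u=(s+o(1))t$. Fix $0<\eta<1-s$ and take $n=\lceil(s+\eta)t/H\rceil$. For each $p$, eventually $\xi_n(p)\in[u,t]$. By (10) and Fatou's lemma, $\mathcal R_{c_\rho}\ge(1-\varepsilon)H/(s+\eta)$. Let $\eta\downarrow0$ and $s\downarrow s_\rho$. $\square$

*Proof of Direct Part:* Fix $0<s<s_\rho$, so that $b_{k+1}=o(U_k(s))$. Let $\tilde P$ make the $Z_j$ independent with means $\rho_j^s$. Under $\tilde P$, the mean $M_k=\sum_{j\le k}\rho_j^sb_j$ of $T_k$ tends to infinity with bounded increments, and $b_k=o(M_k)$. The variance of $T_k$ is at most $b_kM_k=o(M_k^2)$.

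Given $\eta>0$, choose the least $k$ with $M_k\ge(1+\eta)t$. As $t\to\infty$, we have $b_k=o(t)$ and $\tilde P\{t\le T_k\le(1+2\eta)t\}\to1$. The likelihood ratio of the original law to $\tilde P$ is at least $e^{-(1-s)T_k}$. Since $\eta$ is arbitrary,
$$d(t)\le(1-s+o(1))t .$$

Also $b_k=O(k)$, so $m_jb_{m_j}=O(\ln^2j)$. Theorem 3(a) therefore applies with $t_j=j/s+o(j)$. Taking $s$ close to $s_\rho$, we conclude that for every $\eta>0$, every nonempty $D$ is the dominant set of a code with
$$\mathbb E\,c(\varphi(X))\le(1/s_\rho+\eta)\,\mathbb E[\imath;D]+O(1).\tag{21}$$
The constant depends only on $\rho$, $K$ and $\eta$. Minimizing over $D$ completes the proof. $\square$

### C. Relation Between Dominant Sets with Different Costs

Call a sequence $(D_n)$ *optimal for $c$* if it consists of the dominant sets of codes that have error probability at most $\varepsilon$ and attain $\mathcal R_c(\varepsilon|\boldsymbol X)$. Yagi and Nomura [7] observed that all regular costs have the same optimal sequences.

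**Theorem 5.** If $s_\rho=1$, then for every source and every $\varepsilon\in(0,1)$, all costs in $\mathcal C(\rho)$ have the same optimal sequences.

If $s_\rho<1$, there are a cost $c\in\mathcal C^\circ(\rho)$, a finite-alphabet general source, and codes of error probability at most $1/2$ with the following properties. Their average costs are $C_c(1/2|X^n)+O(1)$, but their dominant sets are not optimal for the uniform cost at $\varepsilon=1/2$.

(*Proof*) Let $s_\rho=1$. By (9) and (21), sets $D_n$ of probability at least $1-\varepsilon$ are optimal for $c$ exactly when $\limsup_n\mathbb E[\imath;D_n]/n=H_{[\varepsilon]}(\boldsymbol X)$. This condition does not involve $c$.

Now let $s_\rho<s<1$. Use (13) with $\lambda=1-s$ and $t=4a_{k+1}$, where $k$ runs through the subsequence in (20). The sum in (13) is at most $KU_k(s)=o(t)$, so
$$\mathbb E\rho_\tau\le\Pr\{\tau\le k\}+\rho_{k+1}\le e^{-\lambda t/2+o(t)}+Ke^{-t/4}.$$
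Iterating Theorem 2 gives a cost for which both $N_c(t)\le e^{t-\lambda t/5}$ and (12) hold at arbitrarily large thresholds $t$.

Put $h=1+\lambda/10$. Over a six-letter alphabet, choose disjoint sets $S_n$ and $S_n'$ of $\lfloor e^n\rfloor$ and $\lfloor e^{hn}\rfloor$ sequences of length $n$. Let $X^n$ be the equal mixture of the uniform distributions on these sets.

For each threshold $t$, take $n=\lfloor(t-\ln K)/h\rfloor$. When $t$ is large, both values of $\imath(X^n)$ lie in the interval $[u,t]$ of Theorem 1, with $g=\lambda t/5$. Hence $C_c(1/2|X^n)\ge t/2-3$.

Among the words supplied by (12), at least $e^t/K\ge|S_n'|$ share their first symbol. Assign them to $S_n'$, and use a different one-symbol word as the flag. This code has dominant set $S_n'$ and average cost at most $t/2+O(1)$. At all other block lengths, take any code within $1$ of the optimum.

Under the uniform cost the optimum rate is $1/2$. By (9), codes with dominant set $S_n'$ for infinitely many $n$ have rate at least $h/2>1/2$. $\square$

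## V. Optimum Second-Order Cost Rate

### A. Definitions

**Definition 4.** For $\varepsilon\in(0,1)$ and $R\ge0$, put
$$\mathcal L_c=\limsup_{n\to\infty}\frac{C_c(\varepsilon|X^n)-nR}{\sqrt n},\qquad\mathcal L_0=\limsup_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)-nR}{\sqrt n}.$$
The *excess cost* is $\Delta_c(n)=C_c(\varepsilon|X^n)-H_{[\varepsilon]}(X^n)$.

The second-order formula of [7] states that $\mathcal L_c=\mathcal L_0$ for regular costs. By (9), every cost satisfies $\Delta_c(n)\ge-1$, and hence $\mathcal L_c\ge\mathcal L_0$.

Call a source *standard* if it is stationary and memoryless, with entropy $H\in(0,\infty)$ and finite varentropy $V$. The case $V=0$ is that of equiprobable letters. Let $\Phi$ be the standard Gaussian distribution function, and put $\zeta(p)=\sqrt V\,\Phi^{-1}(p)$. The central limit theorem gives
$$\xi_n(p)=nH+\zeta(p)\sqrt n+o(\sqrt n).\tag{22}$$
The functions $(\xi_n-nH)/\sqrt n$ are bounded in $L^2(0,1)$, so (22) may be integrated. At $R=(1-\varepsilon)H$, the limit superior defining $\mathcal L_0$ is therefore a limit, with the value found in [3]:
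$$\mathcal L_0=-\sqrt{V/(2\pi)}\;e^{-\Phi^{-1}(\varepsilon)^2/2}.\tag{23}$$

For a standard source and $g>0$, define
$$\Gamma(g)=\sup_{z\in\mathbb R}\int_0^{1-\varepsilon}\big(z+g\sqrt H-\zeta(p)\big)^+\,\mathbf 1\{\zeta(p)>z\}\,dp.\tag{24}$$
This quantity is positive. If $V=0$, it equals $(1-\varepsilon)g\sqrt H$.

### B. Second-Order Coding Theorem

**Theorem 6 (Second-Order Rate).** For any floor, the following are equivalent.

(a) $b_{k+1}^2=o(W_k)$ as $k\to\infty$.

(b) $\mathcal L_c=\mathcal L_0$ for every $c\in\mathcal C(\rho)$, every source, every $\varepsilon\in(0,1)$ and every $R\ge0$.

(c) For some standard source and some $\varepsilon\in(0,1)$, we have $\mathcal L_c=\mathcal L_0$ at $R=(1-\varepsilon)H$ for every $c\in\mathcal C^\circ(\rho)$.

Condition (a) holds if $k\rho_k\to\infty$, and it fails if $k\rho_k$ is bounded. The proof uses two lemmas.

**Lemma 2.** Let $g>0$, and suppose that $N_c(t)\le e^{t-(g+o(1))\sqrt t}$ along a sequence $t\to\infty$. Then every standard source satisfies $\mathcal L_c\ge\mathcal L_0+\Gamma(g)$ at $R=(1-\varepsilon)H$.

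(*Proof*) Theorem 1 applies with $u=t-(g+o(1))\sqrt t$. Given $z$, choose $n$ with $nH+z\sqrt n=u+O(1)$. Then $t=nH+(z+g\sqrt H+o(1))\sqrt n$. Divide (10) by $\sqrt n$, and use (22), Fatou's lemma, and the existence of the limit (23). $\square$

**Lemma 3.** (i) Suppose that $b_k=o(W_k)$. Then the function $\beta$ of Theorem 3(b) is well defined and nondecreasing. For large $v$, we have $\beta(v)\le b_k$, where $k$ is least with $W_k\ge2v$.

(ii) Suppose that $\rho_k\to0$, and put
$$t^{(k)}=2a_{k+1}^2+4\sum_{j\le k}\rho_ja_j=\Theta(b_{k+1}^2+W_k).$$
For any infinite set of indices, there is $c\in\mathcal C^\circ(\rho)$ such that $N_c(t^{(k)})\le4K\exp(t^{(k)}-b_{k+1})$ for infinitely many $k$ in that set.

(*Proof*) (i) We have $W_k\to\infty$ and $\operatorname{Var}T_k\le b_kW_k=o(W_k^2)$. For the stated $k$, Chebyshev's inequality gives $\Pr\{T_k\ge v+b_k+\ln(8K)\}\to1$ as $v\to\infty$. An index that works for one $v$ also works for every smaller $v$.

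(ii) Use (13) with $t=t^{(k)}$ and $\lambda=1/a_{k+1}$. For $j\le k$ we have $\lambda a_j\le1$ and $a_j\ge1/2$, so $e^{\lambda a_j}-1+\lambda\le4\lambda a_j$. For large $k$, therefore,
$$\ln\Pr\{\tau\le k\}\le-\frac{2a_{k+1}^2-c_0-2a_{k+1}}{a_{k+1}}\le-b_{k+1}.$$
Thus $\mathbb E\rho_\tau\le2\rho_{k+1}$. Iterate Theorem 2. $\square$

We also record a consequence of (6) and Jensen's inequality. Let $f\ge0$ be a fixed concave nondecreasing function. Suppose that for each $n$ there is a code with dominant set $A_\varepsilon$ whose cost is at most $\imath+f(\imath)+O(1)$ on that set and $O(1)$ elsewhere, with uniform constants. Then
$$\Delta_c(n)\le(1-\varepsilon)\,f\!\left(\frac{H_{[\varepsilon]}(X^n)}{1-\varepsilon}\right)+O(1).\tag{25}$$

*Proof of Theorem 6:* Clearly (b) implies (c).

Suppose that (a) fails. Then $W_k=O(b_{k+1}^2)$ along a subsequence, which forces $\rho_k\to0$. Along this subsequence, $b_{k+1}\ge g\sqrt{t^{(k)}}$ for some $g>0$. Lemma 3(ii) and Lemma 2 give a cost in $\mathcal C^\circ(\rho)$ with $\mathcal L_c>\mathcal L_0$ for every standard source and every $\varepsilon$. Hence (c) fails.

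Suppose that (a) holds. The increments of $W_k$ are bounded, so Lemma 3(i) gives $\beta(v)=o(\sqrt v)$. By Theorem 3(b), (25) holds with $f(v)=\eta\sqrt v$ for every $\eta>0$. If $\mathcal L_0<\infty$, then $H_{[\varepsilon]}(X^n)=O(n)$, and so $\Delta_c(n)=o(\sqrt n)$. If $\mathcal L_0=\infty$, equality follows from $\mathcal L_c\ge\mathcal L_0$. This proves (b). $\square$

### C. The Critical Floor

For $\theta\in(0,\infty)$, put
$$\kappa(\theta)=2\sqrt{(1+\theta)\ln(1+1/\theta)-1}.$$
For example, $\kappa(1)=2\sqrt{2\ln2-1}\approx1.243$.

**Theorem 7 (Critical Second-Order Rate).** Suppose that $k\rho_k\to\theta\in(0,\infty)$. For every $c\in\mathcal C(\rho)$, every source, every $\varepsilon\in(0,1)$ and every $R\ge0$,
$$\mathcal L_0\le\mathcal L_c\le\mathcal L_0+\kappa(\theta)\sqrt{(1-\varepsilon)R}.\tag{26}$$
There is a single cost $c\in\mathcal C^\circ(\rho)$ such that, for every standard source and every $\varepsilon\in(0,1)$,
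$$\mathcal L_c\ge\mathcal L_0+\Gamma(\kappa(\theta))\qquad\text{at }R=(1-\varepsilon)H.\tag{27}$$
For equiprobable memoryless sources, this cost attains the upper bound in (26) at that rate.

The proof rests on the following two estimates, which are established in the Appendix. As $t\to\infty$, with $m$ and $c_0$ fixed in Theorem 2,
$$\mathbb E\rho_\tau\le e^{-(\kappa(\theta)-o(1))\sqrt t},\tag{28}$$
$$d(t)\le(\kappa(\theta)+o(1))\sqrt t.\tag{29}$$
They show that the counting bounds (11) and (15) agree up to a factor $e^{o(\sqrt t)}$.

*Proof of Converse Part:* Iterate Theorem 2. By (28), in round $i$ we can choose $t$ so large that $N_c(t)\le e^{t-(\kappa(\theta)-1/i)\sqrt t}$. Lemma 2 gives (27). If $V=0$, then
$$\Gamma(\kappa(\theta))=(1-\varepsilon)\kappa(\theta)\sqrt H=\kappa(\theta)\sqrt{(1-\varepsilon)R}.\qquad\square$$

*Proof of Direct Part:* By (29), Theorem 3(a) applies with $t_j=j+(\kappa(\theta)+o(1))\sqrt j$. Thus (25) holds with $f(v)=(\kappa(\theta)+\eta)\sqrt v$ for every $\eta>0$, and
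$$\Delta_c(n)\le(\kappa(\theta)+\eta)\sqrt{(1-\varepsilon)H_{[\varepsilon]}(X^n)}+O(1).$$
We may assume $\mathcal L_0<\infty$. Then $H_{[\varepsilon]}(X^n)\le nR+O(\sqrt n)$, and (26) follows. $\square$

**Remark 4.** For $V>0$, Theorem 7 bounds the worst value of $\mathcal L_c-\mathcal L_0$ from both sides but does not determine it. Taking $z=-\sqrt g$ in (24) shows that $\Gamma(g)\sim(1-\varepsilon)g\sqrt H$ as $g\to\infty$. Since $\kappa(\theta)\to\infty$ as $\theta\downarrow0$, the ratio of the two bounds tends to one in that limit. In particular, the negative sign of the second-order rate noted in [3], [7] can be reversed: for each standard source and each $\varepsilon$, the right side of (27) is positive when $\theta$ is small.

### D. Floors Above the Critical Order

When the second-order formula holds, the loss moves to the next term.

**Theorem 8.** Let $\varepsilon\in(0,1)$.

(a) If $\delta=\inf_k\rho_k>0$, then $-1\le\Delta_c(n)\le1+\ln(8K/\delta)$ for every $c\in\mathcal C(\rho)$ and every source. If $\rho_k\to0$, some $c\in\mathcal C^\circ(\rho)$ has unbounded $\Delta_c(n)$ for every standard source with $V=0$.

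(b) Suppose that $\rho_k=k^{-\gamma+o(1)}$ with $0<\gamma<1$. Every $c\in\mathcal C(\rho)$ and every source with $H_{[\varepsilon]}(\boldsymbol X)<\infty$ satisfy
$$\limsup_{n\to\infty}\frac{\Delta_c(n)}{\ln n}\le\frac{(1-\varepsilon)\gamma}{1-\gamma}.\tag{30}$$
Some $c\in\mathcal C^\circ(\rho)$ attains equality for every standard source with $V=0$.

(*Proof*) For the upper bound in (a), apply Theorem 3(b) to $A_\varepsilon$ with the constant floor $\delta$, for which $\beta\equiv\ln(1/\delta)$, and use (6).

If $\rho_k\to0$, take the cost of Lemma 3(ii). Apply (10) with $t=t^{(k)}$, $g=b_{k+1}-\ln(4K)$ and $n=\lceil u/H\rceil$. For $V=0$ we have $\xi_n\equiv nH$, so along a subsequence
$$\Delta_c(n)\ge(1-\varepsilon-o(1))\,b_{k+1},\qquad n\sim t^{(k)}/H.\tag{31}$$
This completes (a).

In (b), $b_k\sim\gamma\ln k$, and both $W_k$ and $t^{(k)}$ are $k^{1-\gamma+o(1)}$. By Lemma 3(i) and Theorem 3(b), (25) holds with $f(v)=\big(\frac\gamma{1-\gamma}+\eta\big)\ln(1+v)$ for every $\eta>0$. This gives (30), and (31) gives equality. $\square$

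## Appendix: Proofs of Equations (28) and (29)

Put $r=\sqrt t$, $\omega=\ln(1+1/\theta)$ and $\chi=(1+\theta)\omega-1>0$, so that $\kappa=\kappa(\theta)=2\sqrt\chi$. For $\sigma>0$, let $k_\sigma=\lfloor e^{\sigma r}\rfloor$.

We have $\rho_j\sim\theta/j$ and $b_j=\ln j+O(1)$. Comparison with an integral shows that, for continuously differentiable $f$,
$$\frac1r\sum_{j\le k_\sigma}\rho_jf(b_j/r)\to\theta\int_0^\sigma f(x)\,dx\qquad(r\to\infty).\tag{32}$$
The same holds with $a_j$ in place of $b_j$.

For $\mu>0$, define $\Lambda(\mu,\sigma)=\theta\int_0^\sigma(e^{\mu x}-1)\,dx$. If $\mu\sigma=\omega$, then $\Lambda(\mu,\sigma)=1/\mu-\theta\sigma$, and hence
$$\sigma+\mu-\Lambda(\mu,\sigma)=\mu+\chi/\mu\ge\kappa,\tag{33}$$
with equality at $\mu=\sqrt\chi$.

(i) *Proof of (28):* Fix $\sigma>0$ and put $\mu=\omega/\sigma$. Apply (13) with $k=k_\sigma$ and $\lambda=\mu/r$. Both $\lambda(c_0+2a_{k+1})$ and $\lambda\sum_{j\le k}\rho_j$ are bounded. By (32) and (33),
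$$\Pr\{\tau\le k_\sigma\}\le e^{-r(\mu-\Lambda(\mu,\sigma))+o(r)}\le e^{-r(\kappa-\sigma)+o(r)}.$$

Fix an integer $J$ and put $\sigma_i=i\kappa/J$. Divide the range of $\tau$ at $k_{\sigma_1},\dots,k_{\sigma_J}$. On the $i$th piece, for $i\le J$, we have $\rho_\tau=O(e^{-\sigma_{i-1}r})$, and the probability of the piece is at most $e^{-r(\kappa-\sigma_i)+o(r)}$. Beyond $k_{\sigma_J}$ we have $\rho_\tau=O(e^{-\kappa r})$. Therefore
$$\mathbb E\rho_\tau\le e^{-r\kappa(1-1/J)+o(r)}.$$
Since $J$ is arbitrary, (28) follows.

(ii) *Proof of (29):* We use Cramér's change of measure. Put $\mu=\sqrt\chi$ and $\nu(\sigma)=\theta\int_0^\sigma xe^{\mu x}\,dx$. Direct integration gives
$$\nu(\omega/\mu)=\frac{\theta\,(e^\omega(\omega-1)+1)}{\chi}=1 .$$
Fix $\sigma>\omega/\mu$, so that $\nu(\sigma)>1$, and put $k=k_\sigma$.

Tilt the law of $(Z_1,\dots,Z_k)$ by $e^{\mu T_k/r}$. The factors $e^{\mu b_j/r}$, $j\le k$, are uniformly bounded, and $\sum_j\rho_j^2<\infty$. Thus (32) gives
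$$\ln\mathbb E\,e^{\mu T_k/r}=\sum_{j\le k}\ln\big(1+\rho_j(e^{\mu b_j/r}-1)\big)=r\Lambda(\mu,\sigma)+o(r).$$

Under the tilted law, the $Z_j$ are independent with means $\rho_je^{\mu b_j/r}(1+O(\rho_j))$. By (32), $T_k$ has mean $(\nu(\sigma)+o(1))t$. Its variance is at most $b_k$ times its mean, and so is $O(r^3)=o(t^2)$. Hence $T_k/t\to\nu(\sigma)>1$ in tilted probability. Returning to the original law,
$$\Pr\{T_k\ge t\}\ge\exp\{r\Lambda(\mu,\sigma)-r\mu\nu(\sigma)-o(r)\}.$$
Since $b_k=\sigma r+O(1)$, definition (8) gives
$$\limsup_{t\to\infty}\frac{d(t)}{\sqrt t}\le\sigma+\mu\nu(\sigma)-\Lambda(\mu,\sigma).$$
As $\sigma\downarrow\omega/\mu$, the right side tends to $\kappa$ by (33). $\square$
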